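# CONTROL IMPROVEMENT FOR DEGENERATE JUMP-DIFFUSIONS: A CONVERGENCE RATE WHEN THE CONTROL ACTS THROUGH THE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Howard's algorithm for finite horizon control of jump-diffusions whose covariance matrix may be singular everywhere. Drift, volatility and jumps of activity index below two are controlled inside a fixed subspace on which the Brownian noise is nondegenerate. The other coordinates are moved by an arbitrary linear drift, or form a factor process with its own noise. Controlled jumps of finite intensity may point in any direction. We assume Lipschitz data, bounded rewards and bounded controlled coefficients. If the iterates are classical solutions of the evaluation equations, they converge uniformly to the value function at a rate $k^{-\theta}$. No bound on their derivatives is needed, and the estimate is stable under errors in both steps of the algorithm. Convergence can fail, even with smooth iterates, if the control steers a noiseless coordinate or can switch off the noise. We give applications to Asian options and to portfolio selection with a benchmark.

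AMS 2020 Classification: 93E20, 60J76, 49M15, 91G10

## 1. INTRODUCTION

Howard's algorithm (Howard (1960)) alternates between computing the value of a control and maximizing the Hamiltonian of this value pointwise. Bäuerle and Rieder (2012) formulated it for jump-diffusions without any ellipticity condition. Their Theorem 3.1 shows that the values $J^k$ increase, and their Theorem 3.3 identifies the limit with the value function $J$. The latter theorem gives no rate, and it assumes that the limit is of class $C^{1,2}$ and that $J^k_t,J^k_x,J^k_{xx}$ converge uniformly. We replace this assumption by conditions on the model which still allow degenerate dynamics.

Jacka and Mijatović (2017) give abstract conditions for convergence, and Kerimkulov, Šiška and Szpruch (2020) prove an exponential rate when only the drift is controlled. For controlled volatility, Miao (2026) proves convergence under structural conditions on the covariance, and Deng, Wang, Yu and Zhang (2026) remove these conditions for the entropy-regularized algorithm. The closest result is that of Wang and Zhou (2026). They obtain an algebraic rate for discounted problems and, for the unregularized algorithm, assume that the evaluation equations are solvable. The last three papers require a uniformly positive definite covariance matrix and have no jumps. This excludes every model whose state contains a running average, a habit level or a regime variable.

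Our main result, Theorem 3.3, is the estimate
$$\sup_{t,x}|J(t,x)-J^k(t,x)|\le Ck^{-\theta}$$
for the degenerate systems (2.1), under assumptions (A1)–(A3). Apart from jumps of finite intensity, the control must act in directions which carry nondegenerate noise. We need no rank condition and no smallness condition, and the state need not have a density. Proposition 3.5 shows that some restriction on the control is unavoidable.

Like Bäuerle and Rieder, we suppose that each iterate is of class $C^{1,2}$. Proposition 4.1 verifies this, with approximate maximization, for a class of smooth models. The exponent $\theta$ is not optimized, and we do not treat the Sobolev iterates or the unbounded rewards allowed by Wang and Zhou.

Several ideas in the proof come from earlier work. Miao and Deng et al. showed that small increments force the Bellman residual to be small in measure. Deng et al. and Wang and Zhou use a switching argument to pass from the residual to the error. Our occupation estimates are of the type of Krylov and Safonov (1980). For kinetic diffusions such estimates are due to Hao and Zhang (2026); see also Loher et al. (2026). We prove the versions that we need, with jumps and a general linear drift. In our model they need not hold for the full state. We therefore apply them along each path of the factor, and treat the remaining jumps by a recursion over blocks of iterations.

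Section 2 describes the model. Section 3 contains the convergence theorem and the counterexamples, and Section 4 the applications. The occupation estimates are proved in the Appendix.

## 2. THE MODEL

Let $W,W'$ be Brownian motions, with $W$ of dimension $m$. Let $N,N',N^0$ be homogeneous Poisson random measures with Euclidean marks $y$ and intensity measures $\nu,\nu',\nu^0$. A tilde denotes compensation. These five noises are independent and are defined on the product of their canonical spaces, with the augmented natural filtration $(\mathcal F_t)$. A *control* is a predictable process with values in a compact metric space $D$.

Fix arbitrary matrices $B\in\mathbb R^{n_1\times n_1}$ and $\Sigma\in\mathbb R^{n_1\times m}$ with $\Sigma\ne0$. The state $X=(X^1,X^2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$ satisfies
$$\begin{aligned}
dX^1_s&=BX^1_s\,ds+\Sigma\Big(\beta\,ds+\sigma\,dW_s+\int\gamma\,\tilde N(ds,dy)\Big)+\int\eta^1N^0(ds,dy),\\
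dX^2_s&=\beta'\,ds+\sigma'\,dW'_s+\int\gamma'\,\tilde N'(ds,dy)+\int\eta^2N^0(ds,dy).
\end{aligned}\tag{2.1}$$
The coefficients $\beta,\sigma,\gamma$ and $\eta=(\eta^1,\eta^2)$ are Borel functions of $(s,X_{s-},\pi_s)$. The coefficients $\beta',\sigma',\gamma'$ are Borel functions of $(s,X^2_{s-})$ only. Jump coefficients also depend on $y$.

We call $X^2$ the *factor*; it may be absent. The jumps caused by $N^0$ are *shocks*, and (2.1) with $\eta=0$ is the *reduced system*.

Put $E=[0,T]\times\mathbb R^n$ and $E^\circ=[0,T)\times\mathbb R^n$, and define
$$J^\pi(t,x)=\mathbb E_{t,x}\Big[\int_t^Tg(s,X_s,\pi_s)\,ds+h(X_T)\Big],\qquad J=\sup_\pi J^\pi .$$
Matrices carry the Frobenius norm. We assume the following, with constants $K,\lambda>0$ and $\kappa\in[1,2)$.

**(A1)** The coefficients and rewards are continuous in $(t,x,u)$ and $K$-Lipschitz in $x$. Here $\gamma,\gamma',\eta$ are regarded as maps into $L^2(\nu),L^2(\nu'),L^2(\nu^0)$.

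**(A2)** The quantities $|\beta|,|\sigma|,|g|,|h|,\|\eta\|_{L^2(\nu^0)}$ and the total mass $\Lambda$ of $\nu^0$ are at most $K$. Moreover $|\gamma|\le\bar\gamma(y)$, where $\int(\bar\gamma^\kappa+\bar\gamma^2)\,d\nu\le K$.

**(A3)** The $m\times m$ matrix $\sigma\sigma^\top$ satisfies $\sigma\sigma^\top\ge\lambda\,\mathrm{Id}$.

Thus $m=1$ is allowed in any dimension $n$, and the factor may be arbitrarily degenerate. Unless stated otherwise, positive constants $c,C,\dots$ depend only on $B,\Sigma,T,K,\lambda,\kappa$ and the dimensions.

We use two standard facts; see Pham (1998) and Bouchard and Touzi (2011). First, $J$ is continuous and $C$-Lipschitz in $x$. Second, for every control $\pi$ and every stopping time $\tau\in[t,T]$, conditioning on $\mathcal F_\tau$ gives
$$J^\pi(t,x)\le\mathbb E_{t,x}\Big[\int_t^\tau g(s,X_s,\pi_s)\,ds+J(\tau,X_\tau)\Big].\tag{2.2}$$

Let $\mathcal V$ be the set of bounded continuous functions on $E$ which are $C^{1,2}$ on $E^\circ$. For $v\in\mathcal V$ the generator is
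$$\begin{aligned}
\mathcal Av(t,x,u)={}&v_t+(Bx^1+\Sigma\beta)\cdot\nabla_{x^1}v+\tfrac12\operatorname{tr}(\Sigma\sigma\sigma^\top\Sigma^\top\nabla^2_{x^1}v)+\mathcal A'v\\
&+\int\big(v(t,x^1+\Sigma\gamma,x^2)-v-\Sigma\gamma\cdot\nabla_{x^1}v\big)\,d\nu+\int\big(v(t,x+\eta)-v\big)\,d\nu^0 .
\end{aligned}$$
Here $\mathcal A'$ is the jump-diffusion operator in $x^2$ with coefficients $\beta',\sigma',\gamma'$. Omitting the last integral gives the generator $\mathcal A^0$ of the reduced system. By dominated convergence, $\mathcal Av$ and $\mathcal A^0v$ are continuous on $E^\circ\times D$.

## 3. IMPROVEMENT OF CONTROLS

We allow an error $\varepsilon\in[0,1]$ in both steps.

**Control Improvement Algorithm with tolerance $\varepsilon$.** Start from any $\pi^0:E^\circ\to D$. For $k=0,1,\dots$:

(a) Find $v_k\in\mathcal V$ with $v_k(T,\cdot)=h$ and $|(g+\mathcal Av_k)(t,x,\pi^k(t,x))|\le\varepsilon$ on $E^\circ$.

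(b) Put $R_k(t,x)=\max_{u\in D}(g+\mathcal Av_k)(t,x,u)$. Choose $\pi^{k+1}:E^\circ\to D$ with $(g+\mathcal Av_k)(t,x,\pi^{k+1}(t,x))\ge R_k(t,x)-\varepsilon$ on $E^\circ$.

We call $(v_k)$ an *$\varepsilon$-improvement sequence*. The sequence $(J^k)$ of Bäuerle and Rieder (2012) is a $0$-improvement sequence, by their equation (3.1). Put
$$d_k=v_{k+1}-v_k+3\varepsilon(T-t).$$
From (a) and (b) we obtain
$$\min_u(g+\mathcal Av_k)\le\varepsilon,\qquad R_k\ge-\varepsilon,\qquad\min_u\mathcal Ad_k\le-\varepsilon-R_k\le-R_k^+ .\tag{3.1}$$
The first lemma turns inequalities of this kind into controls.

**Lemma 3.1.** *Let $v\in\mathcal V$, let $f$ be bounded and continuous on $E^\circ\times D$, and let $O$ be open in $E^\circ$. Suppose that*
$$\min_u(f+\mathcal Av)<0\ \text{ on }O,\qquad\max_u(f+\mathcal Av)<0\ \text{ on }E^\circ\setminus O .$$
*Given a control $\pi$ and an $\mathcal F_t$-measurable initial state at time $t$, there is a control $\tilde\pi$, with state process $\tilde X$, such that*

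- *a.s., $\tilde\pi_s=\pi_s$ for almost every $s$ with $(s,\tilde X_s)\notin O$;*
- *$v(s,\tilde X_s)+\int_t^sf(r,\tilde X_r,\tilde\pi_r)\,dr$ is a supermartingale on $[t,T]$.*

*The same holds for the reduced system and $\mathcal A^0$.*

*Proof.* Let $(u_i)_{i\ge1}$ be dense in $D$. The open sets
$$U_0=\{\max_u(f+\mathcal Av)<0\},\qquad U_i=O\cap\{(f+\mathcal Av)(\cdot,u_i)<0\}$$
cover $E^\circ$. Hence $\varrho(w)=\sup_i\operatorname{dist}(w,E\setminus U_i)$ is continuous and positive on $E^\circ$. Let $i(w)$ be the first index with $\operatorname{dist}(w,E\setminus U_i)>\varrho(w)/2$.

Put $\tau_0=t$. Given $\tau_j<T$ and $w_j=(\tau_j,\tilde X_{\tau_j})$, use $\pi$ if $i(w_j)=0$, and use the constant $u_{i(w_j)}$ otherwise. Do this on $(\tau_j,\tau_{j+1}]$, where $\tau_{j+1}\le T$ is the next exit time of $(s,\tilde X_s)$ from $U_{i(w_j)}$. Use $\pi$ at all remaining times. This defines a control, and by pathwise uniqueness its state process agrees with the one used in the construction.

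We have $|w_{j+1}-w_j|>\varrho(w_j)/2$. Since $\tilde X$ has left limits, the $\tau_j$ cannot accumulate before $T$. This gives the first assertion, and it shows that $(f+\mathcal Av)(s,\tilde X_s,\tilde\pi_s)<0$ for almost every $s$.

By Itô's formula the process in the second assertion is a local supermartingale on $[t,T)$. It is bounded and a.s. continuous at $T$, so it is a supermartingale on $[t,T]$. $\square$

Let $\mathcal K\subset\mathbb R^{n_1}$ be the span of the ranges of $B^j\Sigma$, $j\ge0$. We identify it isometrically with $\mathbb R^d$ and regard $\Sigma_s=e^{-sB}\Sigma$ as a $d\times m$ matrix. A *$\Sigma$-process starting at time $t_0$* is a process
$$Z_s=Z_{t_0}+\int_{t_0}^s\Sigma_r\Big(\beta_r\,dr+\sigma_r\,dW_r+\int\gamma_r(y)\,\tilde N(dr,dy)\Big),\qquad s\in[t_0,T],$$
on any stochastic basis carrying $W$ and $N$. The integrands are arbitrary predictable processes satisfying the bounds in (A2) and (A3). The occupation measure of $Z$ is
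$$\mu_Z(A)=\mathbb E\int_{t_0}^T1_A(s,Z_s)\,ds .$$
We write $|A|$ for Lebesgue measure. The next result is proved in the Appendix.

**Proposition 3.2.** *There are constants $q>1$, $M\ge1$ and $\delta_0\in(0,1)$ such that the following holds for every $t_0\in[0,T)$.*

*a) Every $\Sigma$-process starting at time $t_0$ satisfies $\mathbb E\sup_s|Z_s-Z_{t_0}|^2\le C$, and $\mu_Z(A)\le C|A|^{1/q}$ for all Borel sets $A$.*

*b) For $0<\delta\le\delta_0$ there is a set $\mathcal G\subset(t_0,T)\times\mathbb R^d$ of at most $\delta^{-M}$ points with the following property. If $O\subset(t_0+\delta,T-\delta)\times\{|z|<1/\delta\}$ is open and $|O|\ge\delta$, then there is a point of $\mathcal G$ such that every $\Sigma$-process started from it satisfies $\mu_Z(O)\ge\delta^M$.*

**Theorem 3.3.** *Assume (A1)–(A3). There are constants $C,\theta>0$ such that, for every $\varepsilon\in[0,1]$ and every $\varepsilon$-improvement sequence,*
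$$\sup_E|J-v_k|\le C\big(k^{-\theta}+\varepsilon^\theta\big),\qquad k\ge1 .$$
*In particular, if the exact algorithm produces values $J^k\in C^{1,2}$, then $0\le J-J^k\le Ck^{-\theta}$. The constants do not depend on the initial control or on the choice of maximizers.*

*Proof.* **Step 1: elementary bounds.** For $\varepsilon'>0$ apply Lemma 3.1 with $O=E^\circ$ to the pairs
$$(v,f)=(v_k,\;g-\varepsilon-\varepsilon'),\qquad(-v_k,\;-g-\varepsilon-\varepsilon'),\qquad(d_k,\;-\varepsilon').$$
This is possible by (3.1). Letting $\varepsilon'\downarrow0$ gives
$$-K(1+T)-\varepsilon T\le v_k\le J+\varepsilon T,\qquad d_k\ge0.\tag{3.2}$$
It remains to estimate $e_k=\sup_E(J-v_k)^+$, which is at most $C$. Put $\vartheta=1-e^{-KT}$ and $\theta'=1/(4q(M+1))$. We shall show that, for all integers $k_0\ge0$ and $l\ge1$ with $l^2\varepsilon\le1$,
$$e_{k_0+l}\le Cl^{-\theta'}+\vartheta e_{k_0}.\tag{3.3}$$
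Let $\delta=l^{-1/(2M+2)}$, so that $\varepsilon\le\delta$. After enlarging $C$ we may suppose that $\delta\le\delta_0$. The *block* is the set of indices $k_0\le k<k_0+l$. By (3.2),
$$\sum_{k\text{ in the block}}d_k\le v_{k_0+l}-v_{k_0}+3l\varepsilon T\le C.\tag{3.4}$$

**Step 2: freezing the factor.** Fix $(t,x)\in E^\circ$. Let $Y$ be the factor of the reduced system started from $(t,x^2)$. It depends only on $(W',N')$. For $s\ge t$ and $z\in\mathcal K$ put
$$\Psi(s,z)=\big(s,\;e^{sB}(e^{-tB}x^1+z),\;Y_s\big)\in E .$$
If the reduced system is started from $\Psi(t',z')$ with any control, then $(s,X_s)=\Psi(s,Z_s)$, where $Z$ is a $\Sigma$-process started from $(t',z')$.

Since the probability space is a product, $Z$ remains a $\Sigma$-process when the path of $(W',N')$ is frozen, for almost every such path. We may therefore apply Proposition 3.2, conditionally on $(W',N')$, to the random sets
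$$O_k=\{(s,z):\ t+\delta<s<T-\delta,\ |z|<1/\delta,\ R_k(\Psi(s,z))>\delta\}.$$
Each $O_k$ differs from its interior by a null set, because $Y$ has at most countably many jumps.

**Step 3: one residual in the block is small.** Let $\mathcal G=\{(t_j,z_j)\}$ be given by Proposition 3.2 b) with $t_0=t$. Since $d_k\ge0$, we have $\mathcal A^0d_k\le\mathcal Ad_k+\Lambda d_k$. By (3.1),
$$\min_u\mathcal A^0(e^{-\Lambda s}d_k)\le-e^{-\Lambda T}R_k^+ .$$
Apply Lemma 3.1 to the reduced system started from $\Psi(t_j,z_j)$, with
$$O=E^\circ,\qquad v=e^{-\Lambda s}d_k,\qquad f=e^{-\Lambda T}\min(R_k^+,\delta)-\varepsilon'.$$
We obtain $\Sigma$-processes $Z^j$, started from $(t_j,z_j)$, such that
$$\mathbb E\,d_k(\Psi(t_j,z_j))\ge e^{-\Lambda T}\delta\;\mathbb E\int_{t_j}^T1_{O_k}(s,Z^j_s)\,ds-\varepsilon'T .$$
On the event $\{|O_k|\ge\delta\}$, at least one of these integrals has conditional expectation at least $\delta^M$. Summing over $j$ and letting $\varepsilon'\downarrow0$ gives
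$$\sum_j\mathbb E\,d_k(\Psi(t_j,z_j))\ge e^{-\Lambda T}\delta^{M+1}\,\mathbb P(|O_k|\ge\delta).$$
The points $\Psi(t_j,z_j)$ do not depend on $k$. By (3.4), the sum of $\mathbb P(|O_k|\ge\delta)$ over the block is therefore at most $C\delta^{-2M-1}=Cl\delta$. Fix $k$ in the block with $\mathbb P(|O_k|\ge\delta)\le C\delta$.

Now start the reduced system from $(t,x)=\Psi(t,0)$ with any control. By Proposition 3.2 a), the expected time that it spends in $\{R_k>\delta\}$ is at most
$$2\delta+T\,\mathbb P\big(\sup_s|Z_s|\ge1/\delta\big)+T\,\mathbb P(|O_k|\ge\delta)+C\delta^{1/q}\le C\delta^{1/q}.\tag{3.5}$$

**Step 4: comparison with an arbitrary control.** Let $\pi$ be a control for the full system started from $(t,x)$, with state process $X$. Apply Lemma 3.1 with $v=v_k$, $f=g-2\delta$ and $O=\{R_k>\delta\}$, and let $\tilde\pi,\tilde X$ be the result.

Let $\tau$ be the minimum of $T$ and the first jump time of $N^0$ after $t$. Then $\mathbb P(\tau<T)\le\vartheta$. Before $\tau$, the process $\tilde X$ coincides with the state of the reduced system under $\tilde\pi$. So (3.5) yields
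$$\mathbb E\int_t^\tau1_{\{\tilde\pi_s\ne\pi_s\}}\,ds\le C\delta^{1/q}.$$
The coefficients of $X$ and $\tilde X$ differ by at most $C|X_{s-}-\tilde X_{s-}|+C1_{\{\tilde\pi_s\ne\pi_s\}}$, where jump coefficients are measured in $L^2$. The inequalities of Doob and Gronwall give
$$\mathbb E\sup_{t\le s\le\tau}|X_s-\tilde X_s|^2\le C\delta^{1/q}.$$
We now use optional stopping, the identity $v_k(T,\cdot)=J(T,\cdot)$, and the boundedness and Lipschitz continuity of $g$ and $J$:
$$\begin{aligned}
v_k(t,x)&\ge\mathbb E\Big[\int_t^\tau g(s,\tilde X_s,\tilde\pi_s)\,ds+v_k(\tau,\tilde X_\tau)\Big]-2\delta T\\
&\ge\mathbb E\Big[\int_t^\tau g(s,\tilde X_s,\tilde\pi_s)\,ds+J(\tau,\tilde X_\tau)\Big]-2\delta T-\vartheta e_k\\
&\ge\mathbb E\Big[\int_t^\tau g(s,X_s,\pi_s)\,ds+J(\tau,X_\tau)\Big]-C\delta^{1/(2q)}-\vartheta e_k .
\end{aligned}$$
By (2.2), and since $\pi$ is arbitrary,
$$J(t,x)-v_k(t,x)\le Cl^{-\theta'}+\vartheta e_k .$$
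The index $k$ depends on $(t,x)$. However, all $d_j$ are nonnegative and $l\varepsilon\le1/l$, so that $v_{k_0+l}\ge v_k-3T/l$ and $e_k\le e_{k_0}+3T/l$. This proves (3.3).

**Step 5: conclusion.** Given $k\ge1$, put $l=\lfloor\min(k,1/\varepsilon)^{1/2}\rfloor$, with $1/0=\infty$. Apply (3.3) $l$ times, beginning with $k_0=k-l^2$. We obtain
$$e_k\le\frac{Cl^{-\theta'}}{1-\vartheta}+C\vartheta^l\le Cl^{-\theta'}.$$
Together with (3.2), this proves the theorem with $\theta=\theta'/2$. $\square$

**Remark 3.4.** The proof uses (a) and (b) only through (3.1) and the terminal condition. Hence the theorem also holds for randomized feedback controls, for which $g+\mathcal Av_k$ is averaged over a probability measure on $D$. If the tolerance in step $k$ is $1/(k+1)$, then $\sup_E|J-v_k|\le Ck^{-\theta}$. To see this, apply the theorem to the sequence that starts at index $\lfloor k/2\rfloor$.

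We next show that the convergence assumption in Theorem 3.3 of Bäuerle and Rieder (2012) cannot simply be deleted.

Let $\mathcal S$ be the class of functions on $E$ whose $x$-derivatives of all orders $\ge0$ are bounded and continuous. We use a classical fact, obtained by differentiating the state equation with respect to the initial value; see Gihman and Skorohod (1972) and Kunita (2019). Suppose that, under a feedback $\pi$, the coefficients are continuous and have bounded continuous $x$-derivatives of all orders $\ge1$. For jump coefficients, the bounds should be bounded square integrable functions of $y$. Then
$$g(\cdot,\pi(\cdot)),\,h\in\mathcal S\quad\Longrightarrow\quad J^\pi\in\mathcal S\cap C^{1,2}\ \text{ and }\ (g+\mathcal AJ^\pi)(\cdot,\pi(\cdot))=0.\tag{3.6}$$
No ellipticity is needed for this.

**Proposition 3.5.** *Consider either of the scalar problems*

*a) $dX_s=\pi_s\,ds$, with $D=[-1,1]$ and $g(u)=\sqrt{1-u^2}-1$;*

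*b) $dX_s=\pi_s\,dW_s$, with $D=[0,1]$ and $g(u)=-\int_0^us\,(\log(1/s))^{-1/2}\,ds$.*

*There is a terminal reward $h\in\mathcal S$ for which the exact algorithm started from $\pi^0=0$ has unique maximizers and iterates $J^k\in\mathcal S\cap C^{1,2}$, but $J^k(0,0)=0<J(0,0)$ for all $k$.*

*Proof.* Choose $h\in\mathcal S$ which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. The number $g(1)$ is finite in both cases. After multiplying $h$ by a large constant, the control $\pi\equiv1$ shows that $J(0,0)>0$.

In case a), the unique maximizer of $g(u)+up$ is $\psi(p)=p/\sqrt{1+p^2}$.

In case b), the $u$-derivative of $g(u)+\frac12u^2p$ is $u\big(p-(\log(1/u))^{-1/2}\big)$. So the unique maximizer is $\psi(p)=e^{-1/p^2}1_{\{p>0\}}$, and $(g\circ\psi)'=-p\psi\psi'$.

In both cases $\psi$ and $g\circ\psi$ are smooth and vanish at $0$. We have $J^0=h$. Suppose that $J^k\in\mathcal S$ vanishes for $x\le0$. The next feedback is $\psi(J^k_x)$ in case a) and $\psi(J^k_{xx})$ in case b). It belongs to $\mathcal S$ and vanishes for $x\le0$. By (3.6), $J^{k+1}\in\mathcal S\cap C^{1,2}$. A path started at $x\le0$ stays there and earns nothing, so $J^{k+1}$ also vanishes for $x\le0$. $\square$

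## 4. APPLICATIONS

We first give a class of degenerate models for which the existence of the iterates can be proved.

**Proposition 4.1.** *In addition to (A1)–(A3), suppose that*

- *$D$ is a convex subset of a Euclidean space;*
- *$\beta$ and $\sigma\sigma^\top$ are affine in $u$, $g$ is concave in $u$, and $\gamma,\eta$ do not depend on $u$;*
- *all data have bounded continuous derivatives of all orders $\ge1$ in $(x,u)$, where the bounds for jump coefficients are bounded square integrable functions of $y$.*

*Then, from any constant $\pi^0$, the algorithm can be run with feedbacks $\pi^k\in\mathcal S$, exact evaluation, and tolerance $1/(k+1)$ in step (b). These feedbacks satisfy $0\le J-J^{\pi^k}\le Ck^{-\theta}$.*

*Proof.* If $\pi^k\in\mathcal S$, then (3.6) shows that $v_k=J^{\pi^k}$ belongs to $\mathcal S$ and solves (a) exactly. Up to terms which do not involve $u$, the function $g+\mathcal Av_k$ equals
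$$H=g+\Sigma\beta\cdot\nabla_{x^1}v_k+\tfrac12\operatorname{tr}(\Sigma\sigma\sigma^\top\Sigma^\top\nabla^2_{x^1}v_k).$$
This function is continuous, concave in $u$, and Lipschitz in $x$ with some constant $L_k$.

For $\varepsilon'>0$, the maximizer $\bar\pi(t,x)$ of $H(t,x,u)-\varepsilon'|u|^2$ is unique and hence continuous. Let $\pi^{k+1}$ be its convolution in $x$ with a smooth probability density supported in the ball of radius $\varepsilon'$. Then $\pi^{k+1}$ belongs to $\mathcal S$ and takes values in $D$. Jensen's inequality gives
$$H(t,x,\pi^{k+1}(t,x))\ge\max_uH(t,x,u)-\varepsilon'\big(2L_k+\max_D|u|^2\big).$$
For small $\varepsilon'$ the loss is at most $1/(k+1)$. The rate follows from Remark 3.4. $\square$

**Example 4.2 (Asian options under uncertain volatility).** Let $X^1=(P,A)$ consist of the logarithm of a stock price and its running integral:
$$dP_s=\Big(r-\tfrac12\pi_sf(X^2_s)^2-\int(e^y-1-y)\,\nu(dy)\Big)ds+\sqrt{\pi_s}\,f(X^2_s)\,dW_s+\int y\,\tilde N(ds,dy),$$
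$$dA_s=P_s\,ds .$$
The multiplier $\pi_s\in[u_0,u_1]$, with $u_0>0$, describes the uncertainty about the variance. The function $f\in\mathcal S$ is bounded away from zero. The measure $\nu$ has bounded support and satisfies $\int|y|^\kappa d\nu<\infty$. There are no shocks, and the volatility factor $X^2$ has smooth coefficients as in Proposition 4.1. It may be a pure jump process.

Let $g=0$, and let $h\in\mathcal S$ be a discounted payoff depending on the geometric average $e^{A_T/T}$. Then $J$ is the largest price compatible with the model. Proposition 4.1 applies with
$$B=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1\\0\end{pmatrix}.$$
So the algorithm approximates this price uniformly at the rate $k^{-\theta}$, for any ratio $u_1/u_0$, although the covariance matrix is singular at every point.

**Example 4.3 (Portfolio selection with a benchmark).** In the market of Bäuerle and Rieder (2012), let the stock have drift $\mu$, volatility $\sigma_0>0$ and relative jumps $y>-1$. Assume that
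$$\int\big(|\log(1+y)|^\kappa+\log^2(1+y)+y^2\big)\,\nu(dy)<\infty .$$
The investor holds a fraction $u\in[u_0,1]$ of wealth in the stock, where $u_0>0$. Let $P$ be the logarithm of wealth, and let the benchmark follow $dA_s=\alpha(P_s-A_s)\,ds$ with $\alpha>0$. This is (2.1) with
$$B=\begin{pmatrix}0&0\\\alpha&-\alpha\end{pmatrix},\quad\Sigma=\begin{pmatrix}1\\0\end{pmatrix},\quad\sigma=u\sigma_0,\quad\gamma=\log(1+uy),$$
$$\beta=r+u(\mu-r)-\tfrac12u^2\sigma_0^2+\int\big(\log(1+uy)-uy\big)\,\nu(dy).$$
For bounded Lipschitz rewards depending on $(P,A)$, assumptions (A1)–(A3) hold with $\bar\gamma=|\log(1+y)|$. Hence every improvement sequence satisfies the estimate of Theorem 3.3. The rewards need not be concave. The case $u_0=0$ is not covered.

## 5. APPENDIX

We prove Proposition 3.2. Put $S_s=\Sigma_s\Sigma_s^\top$. For an interval $I$ put
$$G(I)=\int_IS_s\,ds,$$
and write $G(a,b)$ if $I=(a,b)$. Matrix inequalities are meant for quadratic forms.

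**Lemma 5.1.** *There are $C_0,\omega\ge1$ such that, for intervals $I'\subset I\subset[-1,T+1]$ with $0<|I'|\le|I|\le1$ and for $s\in\bar I$,*
$$|I|\,S_s\le C_0G(I),\qquad G(I)\le C_0\Big(\frac{|I|}{|I'|}\Big)^{\omega}G(I'),\qquad C_0^{-1}|I|^\omega\,\mathrm{Id}\le G(I)\le C_0|I|\,\mathrm{Id}.\tag{5.1}$$

*Proof.* By the Cayley–Hamilton theorem, each component $f$ of $s\mapsto\Sigma_s^\top\xi$ solves a monic linear differential equation of order $n_1$ which does not depend on $\xi$. When $I$ is rescaled to $[0,1]$, its constant coefficients stay in a fixed compact set.

If the Cauchy data at $0$ have norm one, then $\sup f^2\le C$. By compactness, the integral of $f^2$ over any subinterval of length $1/2$ is at least $c$. Hence $|I|S_s\le CG(I')$ whenever $|I'|\ge|I|/2$. This gives the first inequality. Integrating over $s$ and iterating gives the second.

If $\Sigma_s^\top\xi$ vanishes on an interval, then $\xi\perp\mathcal K$. So $G(I)$ is positive definite on $\mathcal K$, uniformly over unit intervals in $[-1,T+1]$. The lower bound in the third inequality now follows from the second, and the upper bound is clear. $\square$

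Write $\nabla_\Sigma=\Sigma_s^\top\nabla$, where $s$ is the current time, and $a_s=\sigma_s\sigma_s^\top$. Let $Z$ be a $\Sigma$-process and let $\varphi\in C_b^{1,2}$. Itô's formula shows that
$$\varphi(s,Z_s)-\int_{t_0}^s\big(\partial_t\varphi+\tfrac12\operatorname{tr}(a_t\nabla_\Sigma^2\varphi)+\mathcal L_t\varphi\big)(t,Z_t)\,dt$$
is a martingale, where $\mathcal L_t$ collects the drift and jump terms. For every $r\in(0,1]$,
$$|\mathcal L_t\varphi|\le Cr^{-\kappa/2}[\varphi]_r,\qquad[\varphi]_r:=r^{1/2}\|\nabla_\Sigma\varphi\|_\infty+r\|\nabla_\Sigma^2\varphi\|_\infty .\tag{5.2}$$
Indeed, the drift term is at most $Kr^{-1/2}[\varphi]_r$. The jump integrand is at most $2[\varphi]_r\min(\bar\gamma/\sqrt r,\bar\gamma^2/r)\le2[\varphi]_r(\bar\gamma/\sqrt r)^\kappa$.

In the next proof we mollify the law of $Z_t$ with a Gaussian kernel adapted to the drift, as Hao and Zhang (2026) do in the kinetic case. Energy estimates for mollified Fokker–Planck equations go back to Bogachev and Röckner (1995).

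**Lemma 5.2.** *There is $q>1$ with the following property. Let $Z$ be a $\Sigma$-process starting at time $t_0$ with any initial law. Let $0<r_0\le1/2$ and $V=(\det G(t_0,t_0+r_0))^{1/2}$. Then every Borel set $A\subset[t_0,t_0+r_0]\times\mathbb R^d$ satisfies*
$$\mu_Z(A)\le Cr_0\Big(\frac{|A|}{r_0V}\Big)^{1/q}.$$

*Proof.* Put $t_1=\min(t_0+r_0,T)$. For $t\in[t_0,t_1]$ and $0<r\le r_0$ define
$$\Gamma(t,r)=\frac\lambda2\int_t^{t+r}\Big(1-\frac{s-t}r\Big)S_s\,ds .$$
Its partial derivatives are
$$\Gamma_t=-\frac\lambda2S_t+\frac\lambda{2r}G(t,t+r),\qquad\Gamma_r=\frac\lambda{2r^2}\int_t^{t+r}(s-t)S_s\,ds .$$
We have $\Gamma\ge\frac\lambda4G(t,t+\frac r2)$ and $\Gamma_r\ge\frac\lambda{4r}G(t+\frac r2,t+r)$. Hence (5.1) gives
$$\Gamma_t+\tfrac\lambda2S_t\ge\Gamma_r\ge c_1S_t,\qquad\Gamma\ge crS_t,\qquad\Gamma\ge c(r/r_0)^\omega G(t_0,t_0+r_0).\tag{5.3}$$
Put $C_1=m/(2\lambda c_1)$. Fix $p\in(1,4/3]$ so close to $1$ that
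$$b:=\omega d(p-1)/2<1-\kappa/2,\qquad p(p-1)C_1K^4\le1/2.\tag{5.4}$$

Let $\mathsf n_\Gamma$ be the centred Gaussian density with covariance $\Gamma(t,r)$, and set
$$\rho(z)=\mathbb E\,\mathsf n_\Gamma(z-Z_t),\qquad\Theta(z)=\mathbb E\big[a_t\,\mathsf n_\Gamma(z-Z_t)\big],\qquad\alpha=\Theta/\rho .$$
Then $\alpha\ge\lambda\,\mathrm{Id}$ and $|\alpha|\le K^2$. Define the following functions of $(t,r)$ by integration over $z$:
$$F=\int\rho^p,\qquad\Phi=\int\rho^p|\alpha|^2,$$
$$I_1=\int\rho^{p-2}\,\nabla\rho^\top\Gamma_r\nabla\rho,\qquad I_2=\sum_{i,j}\int\rho^p\,\nabla\alpha_{ij}^\top\Gamma_r\nabla\alpha_{ij}.$$
By Jensen's inequality and (5.3),
$$\Phi\le K^4F,\qquad F\le\|\mathsf n_\Gamma\|_p^p\le C(r_0/r)^bV^{1-p}.\tag{5.5}$$

The differentiations and integrations by parts below are justified as follows. For $r$ bounded away from zero, $\rho$ is bounded. Put $\rho_2=\mathbb E[(1+|z-Z_t|^2)\mathsf n_\Gamma(z-Z_t)]$, whose integral is bounded. The second derivatives of $\rho$ and $\Theta$ are $O(\rho_2)$. By the Cauchy–Schwarz inequality, the squares of their first derivatives are $O(\rho\rho_2)$. So all local integrands are $O(\rho_2)$. The jump term is bounded in $L^1(dz)$ because $\int\bar\gamma^2d\nu\le K$.

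*Derivatives in $r$.* Both $\rho$ and $\Theta$ solve $\partial_rf=\frac12\operatorname{tr}(\Gamma_r\nabla^2f)$. The second derivative of $(\rho,\Theta)\mapsto\rho^{p-2}|\Theta|^2$ in the direction $(\rho w,\ \rho(\dot\alpha+w\alpha))$ equals
$$\rho^p\big(p(p-1)w^2|\alpha|^2+4(p-1)w\,\alpha\cdot\dot\alpha+2|\dot\alpha|^2\big).$$
This is at least $\rho^p|\dot\alpha|^2$, because $4(p-1)\le p$. Integration by parts therefore gives
$$\partial_rF=-\tfrac12p(p-1)I_1,\qquad\partial_r\Phi\le-\tfrac12I_2.\tag{5.6}$$

*Derivative in $t$.* By Itô's formula, $\rho$ is absolutely continuous in $t$, with
$$\partial_t\rho=\tfrac12\sum_{i,j}\nabla_{\Sigma,i}\nabla_{\Sigma,j}(\alpha_{ij}\rho)+\tfrac12\operatorname{tr}(\Gamma_t\nabla^2\rho)+\mathbb E\big[\mathcal L_t\mathsf n_\Gamma(z-\cdot)(Z_t)\big].$$
Put $\xi=\nabla\log\rho$, $w=\Sigma_t^\top\xi$ and $\varphi=\mathsf n_\Gamma*\rho^{p-1}$. Multiplying by $p\rho^{p-1}$ and integrating, we get
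$$\partial_tF=-\tfrac12p(p-1)\int\rho^p\Big(w^\top\alpha w+\sum_{i,j}w_i\nabla_{\Sigma,j}\alpha_{ij}+\xi^\top\Gamma_t\xi\Big)+p\,\mathbb E\,\mathcal L_t\varphi(Z_t).$$
The middle term in the bracket is at least $-\frac\lambda2|w|^2-\frac m{2\lambda}\sum_{i,j}|\nabla_\Sigma\alpha_{ij}|^2$. By (5.3), the integral is therefore at least $I_1-C_1I_2$.

Since $\Gamma\ge crS_t$, we have $\|\nabla_\Sigma^j\mathsf n_\Gamma\|_p\le Cr^{-j/2}\|\mathsf n_\Gamma\|_p$ for $j=1,2$. Hölder's inequality gives $[\varphi]_r\le C\|\mathsf n_\Gamma\|_pF^{(p-1)/p}$. Using (5.2), (5.5) and (5.6), we arrive at
$$\partial_tF\le\partial_rF-p(p-1)C_1\,\partial_r\Phi+Cr^{-\kappa/2}(r_0/r)^bV^{1-p}.$$

Integrate this over $t\in[t_0,t_1]$ and $r\in[r_1,r_0]$. By (5.4) and (5.5), the term containing $\Phi(t,r_1)$ is at most $\frac12F(t,r_1)$. Thus
$$\frac12\int_{t_0}^{t_1}F(t,r_1)\,dt\le\int_{t_0}^{t_1}F(t,r_0)\,dt+\int_0^{r_0}F(t_0,r)\,dr+Cr_0V^{1-p}\le Cr_0V^{1-p}.$$
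As $r_1\downarrow0$, the measure $\rho(t,r_1,z)\,dz$ converges weakly to the law of $Z_t$. For relatively open $A$, Fatou's lemma and Hölder's inequality give the assertion with $q=p/(p-1)$. Outer regularity extends it to Borel sets. $\square$

Put $|z|_I=|G(I)^{-1/2}z|$. For a centre $(t,z)$, a size $r$ and a parameter $L\ge1$, let $I=(t-r,t+r)$ and define the cylinders
$$Q=I\times\{z':|z'-z|_I<1\},\qquad Q^-=\big(t-(2L+1)r,\;t-r\big)\times\{z':|z'-z|_I<1\}.$$
The next proof uses a Gaussian barrier of the kind found in Abedin and Tralli (2019).

**Lemma 5.3.** *There is $\zeta\in(0,1)$ such that, for every $L\ge1$, there are $c_L\in(0,1)$ and $r_L\in(0,1/(6L)]$ with the following property. Suppose that $r\le r_L$, that $Q\cup Q^-\subset(0,T)\times\mathbb R^d$, and that $O$ is a Borel set with $|Q\setminus O|\le\zeta|Q|$. Let $Z$ be a $\Sigma$-process, $\tau$ a stopping time, and $A\in\mathcal F_\tau$ an event on which $(\tau,Z_\tau)\in Q^-$. Then*
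$$\mathbb E\Big[1_A\int_\tau^{t+r}1_O(s,Z_s)\,ds\Big]\ge c_L\,r\,\mathbb P(A).$$

*Proof.* By translation we may take $z=0$.

First let $Z$ start at time $t$ with $|Z_t|_I\le1/2$. By (5.1), $|\Sigma_s\xi|_I^2\le C|\xi|^2/r$ for $s\in I$. Doob's inequality gives
$$\mathbb E\sup_{t\le s\le t+c_2r}|Z_s-Z_t|_I^2\le Cc_2\qquad(0<c_2<1).$$
For small $c_2$ it follows that $\mu_Z(Q)\ge c_2r/2$. Lemma 5.2 and (5.1) give $\mu_Z(Q\setminus O)\le Cr\zeta^{1/q}$. We can therefore fix $\zeta$, independently of $L$, such that
$$\mu_Z(Q\cap O)\ge c_2r/4.\tag{5.7}$$

It remains to reach $\{|z|_I\le1/2\}$ at time $t$. Let $b\in(0,1]$ and $M_0=C_0K^2/(2\lambda)$. For $t-(2L+1)r\le s\le t$ put
$$P_s=G(s,t+br)^{-1},\qquad\psi(s,z)=\Big(\frac{br}{t+br-s}\Big)^{M_0}\exp\Big(-\frac{z^\top P_sz}{2\lambda}\Big).$$
We have $\partial_sP_s=P_sS_sP_s$. By (5.1), $\Sigma_s^\top P_s\Sigma_s\le C_0(t+br-s)^{-1}\mathrm{Id}$. With $w=\Sigma_s^\top P_sz$ we obtain
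$$\frac{\partial_s\psi+\frac12\operatorname{tr}(a_s\nabla_\Sigma^2\psi)}\psi=\frac{M_0}{t+br-s}-\frac{\operatorname{tr}(a_s\Sigma_s^\top P_s\Sigma_s)}{2\lambda}+\frac{w^\top a_sw}{2\lambda^2}-\frac{|w|^2}{2\lambda}\ge0 .$$
Also $0\le\psi\le1$ and $[\psi(s,\cdot)]_{br}\le C$.

On $Q^-$ we have $P_s\le G(t-r,t)^{-1}\le CG(I)^{-1}$. Hence on $Q^-$,
$$\psi\ge3c_3,\qquad\text{where }c_3=c\,\big(b/(2L+2)\big)^{M_0}.$$
On the other hand, $G(t,t+br)\le\frac12C_0b\,G(I)$. So $\psi(t,z)\le\exp(-1/(4\lambda C_0b))$ when $|z|_I>1/2$. Fix $b$, depending on $L$, so small that this bound is at most $c_3$.

By (5.2), the integral of $|\mathcal L_s\psi|$ over $[\tau,t]$ is at most $CLr(br)^{-\kappa/2}$ on $A$. Since $\kappa<2$, this is at most $c_3$ if $r_L$ is small. Itô's formula gives $\mathbb E[1_A\psi(t,Z_t)]\ge2c_3\mathbb P(A)$. Consequently the event
$$A'=A\cap\{|Z_t|_I\le1/2\}\in\mathcal F_t$$
has probability at least $c_3\mathbb P(A)$. Under $\mathbb P(\,\cdot\mid A')$, the process $Z$ is a $\Sigma$-process starting at time $t$. Now (5.7) proves the lemma. $\square$

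*Proof of Proposition 3.2.* In part a), the moment bound is Doob's inequality. The occupation bound follows from Lemma 5.2 and (5.1) by covering $[t_0,T]$ with intervals of length $1/2$.

For part b) we use the covering method of Krylov and Safonov (1980), with stacked cylinders as in Imbert and Silvestre (2020). Call $Q$ *dense for $O$* if $|Q\setminus O|\le\zeta|Q|$. The parameter $L$ is fixed in Step 1, and we take $\delta_0^2\le r_L$. All cylinders used will lie in $(t_0,T)\times\mathbb R^d$, as we check in Step 3.

**Step 1: enlarging a set.** Let $O$ be bounded and open. Suppose that no cylinder of size $\delta^2$ with centre in $O$ is dense for $O$. For a fixed centre in $O$, the ratio $|Q\setminus O|/|Q|$ is continuous in $r$ and vanishes for small $r$. Hence it equals $\zeta$ for some $r<\delta^2$. Choose one such cylinder for each centre. Let $U\supset O$ be the union of these cylinders, and let $O^+$ be the union of the corresponding $Q^-$.

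Every cylinder which meets $Q$ and has no larger size is contained in $3I\times\{|z'-z|_I<C\}$, by (5.1). This set has measure at most $C_2|Q|$.

Cover a compact subset $F$ of $U$ by finitely many of the chosen cylinders. Selecting them greedily in order of decreasing size gives disjoint cylinders $Q_i$ with $\sum_i|Q_i|\ge|F|/C_2$. Thus $|U\setminus O|\ge\zeta|F|/C_2$. Since $F$ is arbitrary,
$$|U|\ge(1+\zeta/C_2)|O| .$$

Fix a spatial point, and let $(a,b)$ be a component of the corresponding time section of $O^+$. If the section of some $Q^-$ is nonempty and lies in $(a,b)$, then $2Lr\le b-a$. The section of $Q$ then lies in $(a,b+(b-a)/L)$. By Fubini's theorem, $|U|\le(1+1/L)|O^+|$.

Neither $\zeta$ nor $C_2$ depends on $L$. We can therefore fix $L$ and $\zeta'>0$ such that
$$|O^+|\ge(1+\zeta')|O|.\tag{5.8}$$

**Step 2: comparing occupation times.** Put $c_4=c_L/(2L+2)$. We claim that every $\Sigma$-process satisfies
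$$\mu_Z(O)\ge c_4\,\mu_Z(O^+).\tag{5.9}$$
Cover a compact set $F\subset O^+$ by finitely many of the sets $Q_i^-$, with centre times $t_i$ and sizes $r_i$. Let $\tau_0'$ be the starting time of $Z$, and define
$$\tau_j=\inf\{s\ge\tau'_{j-1}:(s,Z_s)\in F\}.$$
If $\tau_j<\infty$, then $(\tau_j,Z_{\tau_j})\in F$ by right continuity. In that case take the first $i$ with $(\tau_j,Z_{\tau_j})\in Q_i^-$, and put $\tau_j'=t_i+r_i$. Otherwise stop.

The intervals $[\tau_j,\tau_j')$ are disjoint, and their lengths lie between $2r_i$ and $(2L+2)r_i$. So there are finitely many, and they cover all times spent in $F$. Applying Lemma 5.3 for each $j$ and $i$, we get
$$\mu_Z(O)\ge c_4\sum_j\mathbb E\big[(\tau_j'-\tau_j);\ \tau_j<\infty\big]\ge c_4\,\mu_Z(F).$$
Inner regularity gives (5.9).

**Step 3: iteration.** Start from the set $O_0=O$ of the proposition. Put $O_{j+1}=O_j^+$ as long as the hypothesis of Step 1 holds. Let $j_*$ be the least nonnegative integer with
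$$(1+\zeta')^{j_*}\delta>T\,|\{|z|<2/\delta\}|.$$
Then $j_*\le C\log(1/\delta)$.

By (5.1), each step moves the set by at most $(2L+1)\delta^2$ in time and $C\delta$ in space. If $\delta_0$ is small, all sets and cylinders in the first $j_*+1$ steps therefore lie in $(t_0,T)\times\{|z|<2/\delta\}$. By (5.8), the construction must stop at some $j\le j_*$. Hence some cylinder $Q$ of size $\delta^2$ is dense for $O_j$.

By Lemma 5.3 and (5.9), every $\Sigma$-process started in $Q^-$ satisfies
$$\mu_Z(O)\ge c_4^{\,j}\mu_Z(O_j)\ge c_4^{\,j_*}c_L\delta^2 .$$
The set $Q^-$ has duration $2L\delta^2$, and its spatial section contains a ball of radius $c\delta^\omega$. For small $\delta_0$ it therefore contains a point of
$$\mathcal G=\delta^{\omega+2}\mathbb Z^{1+d}\cap\big((t_0,T)\times\{|z|<2/\delta\}\big).$$
This set does not depend on $O$. Finally, choose $M$ so large that $\#\mathcal G\le\delta^{-M}$ and $c_4^{\,j_*}c_L\delta^2\ge\delta^M$ for all $\delta\le\delta_0$. $\square$
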